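\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,hyperref}
\usetikzlibrary{calc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\ob}{ob}
\DeclareMathOperator{\reach}{reach}
\newcommand{\gfm}{\textsc{Generalized Fair Matching}}
\newcommand{\fm}{\textsc{Fair Matching}}
\newcommand{\Wm}{\mathsf{Wm}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\Br}{\mathsf{Br}}
\newcommand{\bundle}[3]{\foreach \off in {#3}{\draw (#1)--($(#1)!.5!(#2)!\off cm!90:(#2)$) node[lv]{}--(#2);}}

\title{A Dichotomy for Fair Many-to-One Matchings\\ on Minor-Closed Graph Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the fair many-to-one matching problem, every left vertex of a bipartite graph has a color and must be assigned to a neighbor. At each right vertex, the numbers of assigned vertices of any two colors may differ by at most a given threshold. We determine the complexity of this problem on every minor-closed graph class, when the colors and thresholds are part of the input. The answer is given by three explicit families of graphs of treewidth two, which we call windmills, tripods and brooms. If the class omits a member of each family, the problem can be solved in polynomial time. Otherwise it is NP-complete, even when all thresholds equal one. It follows that for every minor-monotone graph parameter the problem is either in XP or para-NP-hard, according to whether the parameter is unbounded on all three families. The new polynomial cases include outerplanar graphs and all classes that exclude a star forest as a minor. We also show that the problem is W[1]-hard with respect to the order of the excluded obstructions.
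\end{abstract}

\section{Introduction}

Let $G=(U\cup V,E)$ be a bipartite graph in which each vertex of $U$ has a color from a set $C$. We wish to assign each vertex of $U$ to one of its neighbors so that every $v\in V$ receives almost equally many vertices of all colors: the largest and the smallest of these $|C|$ numbers may differ by at most $L(v)$. One may think of students from several groups who are to be placed in schools, each of which asks for a balanced intake. The problem is called \gfm, and it is called \fm\ when all thresholds have the same value $\ell$. Boehmer and Koana \cite{BK} showed that \fm\ is polynomial for two colors, NP-hard for three, and FPT with respect to $|V|$.

Javadi and Shokouhi \cite{JS} began the study of how the structure of $G$ affects the problem. They gave FPT algorithms for feedback edge number, for neighborhood diversity, for treewidth plus the maximum degree $\Delta_V$ of $V$, and for tree-depth plus $|C|$. They proved W[1]-hardness for tree-depth plus feedback vertex number, and for path-width plus $|C|$. Among other questions, they asked whether bounded treewidth gives a polynomial algorithm. Behind these results lies a general question: \emph{on which classes of graphs can fair matchings be found efficiently?} We answer it for all minor-closed classes.

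\paragraph*{Our Contributions}
A \emph{$k$-bundle} between two vertices consists of $k$ internally disjoint paths of length two joining them. The middle vertices are its \emph{connectors}. An \emph{$h$-chain} is obtained from a path with $h$ edges by replacing every edge with an $h$-bundle. The three \emph{obstructions of order $h$} are built around a \emph{center} $r$ (see Figure~\ref{fig:obs}).
\begin{itemize}
\item The \emph{windmill} $\Wm_h$ has $h$ \emph{hubs}. Each is joined to $r$ by a $3$-bundle and has $h$ pendant neighbors.
\item The \emph{tripod} $\Tr_h$ consists of three $h$-chains that start at $r$ and are otherwise disjoint.
\item The \emph{broom} $\Br_h$ has one $h$-chain starting at $r$, and $h$ hubs. Each hub is joined to $r$ by a $2$-bundle and has $h$ pendant neighbors.
\end{itemize}

\begin{figure}[t]
\centering
\begin{tikzpicture}[rv/.style={circle,fill,inner sep=1.7pt},lv/.style={circle,draw,fill=white,inner sep=1pt}]
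\begin{scope}
\node[rv] (r) at (0,0){};
\foreach \ang in {90,210,330}{
 \node[rv] (b) at (\ang:1){}; \bundle{r}{b}{-.18,0,.18}
 \foreach \da in {-13,0,13}{\draw (b)--(\ang+\da:1.5) node[lv]{};}}
\node at (0,-1.8){$\Wm_3$};
\end{scope}
\begin{scope}[xshift=4.3cm]
\node[rv] (r) at (0,0){};
\foreach \ang in {90,210,330}{
 \node[rv] (a) at (\ang:.6){}; \node[rv] (b) at (\ang:1.2){}; \node[rv] (c) at (\ang:1.8){};
 \bundle{r}{a}{-.16,0,.16}\bundle{a}{b}{-.16,0,.16}\bundle{b}{c}{-.16,0,.16}}
\node at (0,-1.8){$\Tr_3$};
\end{scope}
\begin{scope}[xshift=9.2cm]
\node[rv] (r) at (0,0){};
\node[rv] (a) at (-.7,0){}; \node[rv] (b) at (-1.4,0){}; \node[rv] (c) at (-2.1,0){};
\bundle{r}{a}{-.18,0,.18}\bundle{a}{b}{-.18,0,.18}\bundle{b}{c}{-.18,0,.18}
\foreach \ang in {-55,0,55}{
 \node[rv] (d) at (\ang:1){}; \bundle{r}{d}{-.12,.12}
 \foreach \da in {-13,0,13}{\draw (d)--(\ang+\da:1.5) node[lv]{};}}
\node at (-.3,-1.8){$\Br_3$};
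\end{scope}
\end{tikzpicture}
\caption{The windmill, the tripod and the broom of order three.}\label{fig:obs}
\end{figure}

The problem \emph{on a class} $\mathcal G$ is its restriction to instances whose graph lies in $\mathcal G$. The bipartition and the colors, of which there may be any number, remain part of the input. We write $\Delta_U$ for the maximum degree in $U$.

\begin{theorem}\label{thm:main}
Let $\mathcal G$ be a minor-closed class of graphs.
\begin{enumerate}
\item[(a)] If $\mathcal G$ omits some windmill, some tripod and some broom, then \gfm\ on $\mathcal G$ can be solved in polynomial time.
\item[(b)] Otherwise, \fm\ on $\mathcal G$ is NP-complete for every fixed threshold $\ell\ge1$, even when $\Delta_U\le2$.
\end{enumerate}
\end{theorem}

Call $G$ \emph{$h$-free} if none of $\Wm_h,\Tr_h,\Br_h$ is a minor of $G$, and let $\ob(G)$ be the least such $h\geq 1$. Part (a) comes from a single algorithm with running time $n^{f(\ob(G))}$ (Theorem~\ref{thm:alg}). Thus all minor-monotone parameters can be classified at once.

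\begin{corollary}\label{cor:param}
Let $p$ be a minor-monotone graph parameter. If $p$ is unbounded on each of the three families, then \gfm\ is in XP with respect to $p$. Otherwise it is NP-complete on the graphs with $p\le k$, for some constant $k$.
\end{corollary}

Unless FPT $=$ W[1], one cannot replace XP by FPT here, since the problem is W[1]-hard with respect to $\ob$ (Theorem~\ref{thm:w1}).

The criterion is easy to apply. Every obstruction of order three contains $K_{2,3}$, so the problem is polynomial on outerplanar graphs. Every obstruction of order $h$ contains $h$ disjoint copies of $K_{1,h}$, so the problem is polynomial whenever a star forest is excluded as a minor. This covers, for example, graphs that become a disjoint union of paths after deleting a bounded number of vertices. None of the algorithms in \cite{BK,JS} covers these classes. In the other direction, the obstructions have treewidth two, so the treewidth question of \cite{JS} has a negative answer unless P $=$ NP.

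Most of the work is in part (a). Two different kinds of instances turn out to be easy. In the first, a few right vertices are surrounded by many parts that each meet the rest in at most two left vertices; this is a non-bipartite matching problem. In the second, many highly connected right vertices are arranged along a line or a cycle; this is a system with two variables per inequality. Roughly speaking, the windmill marks the limit of the first method, the tripod marks the limit of the second, and the broom shows that they cannot be mixed. We prove that every $h$-free instance with many colors can be split recursively into instances of these two kinds.

\paragraph*{Related Work}
Fair assignment under the margin of victory measure was introduced by Stoica et al.\ \cite{stoica}. For the measure considered here, Kouteck\'y, Lassota and Ligthart \cite{KLL} recently proved that the problem stays FPT with respect to $|V|$ under additional size constraints.

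Our proof uses several known ideas. Describing a fair matching by the smallest color count at each right vertex, subject to Hall-type inequalities, is due to Boehmer and Koana \cite{BK}. The closest graph-theoretic work is that of Marx and Wollan \cite{MW} on immersions, where stars and paths of parallel edges play a central role. The packing and covering step in Lemma~\ref{lem:cover} is a version of their Erd\H{o}s--P\'osa theorem for spiders, and we uncross small cuts as they do. Graphs whose spanning trees have few leaves were studied by Kleitman and West \cite{KW}. Treating circular interval constraints by prefix sums and a guessed total goes back to Bartholdi, Orlin and Ratliff \cite{BOR}.

\section{Preliminaries}

We write $[a,b]=\{a,\dots,b\}$, $[b]=[1,b]$, and $z(W)=\sum_{w\in W}z_w$. A vertex set is \emph{connected} if it induces a connected graph. For minors, treewidth and parameterized complexity we refer to \cite{cygan}.

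Let $G=(U\cup V,E)$ be bipartite, with \emph{left} vertices $U$ and \emph{right} vertices $V$. We assume that no left vertex is isolated. For $W\subseteq V$, let $N(W)$ be its set of neighbors, let $\nu(W)=\{u\in U:N(u)\subseteq W\}$, and let $\delta(W)=N(W)\setminus\nu(W)$. A subscript $c$ restricts such a set to color $c$. In this paper a \emph{matching} is always left-perfect and many-to-one, that is, a set $M\subseteq E$ with exactly one edge at each left vertex. The set of vertices matched to $v$ is $M(v)$, and $|M(v)_c|$ is the \emph{load} of $v$ in color $c$.

\begin{center}
\fbox{\begin{minipage}{.95\textwidth}
\gfm\\[2pt]
\textbf{Input:} A bipartite graph $G=(U\cup V,E)$, a set $C$, and maps $\col:U\to C$ and $L:V\to\mathbb Z_{\ge0}$.\\
\textbf{Question:} Does some matching $M$ satisfy $|M(v)_c|-|M(v)_{c'}|\le L(v)$ for all $v\in V$ and $c,c'\in C$?
\end{minipage}}
\end{center}

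Such a matching is \emph{fair}. We put $n=|U|+|V|+|C|$ and may assume $L\le n$. A matching is fair if and only if there are integers $x_v\ge0$ with
\begin{equation}\label{eq:level}
x_v\le |M(v)_c|\le x_v+L(v)\qquad\text{for all }v\in V,\ c\in C.
\end{equation}
We can take $x_v$ to be the smallest load of $v$, which we call its \emph{level}. The levels sum to at most $n$, and \emph{a vertex of degree less than $|C|$ has level zero}. Once the levels are fixed, the colors are independent, and each is governed by the following theorem. It is a special case of Hoffman's circulation theorem; see also the proof of \cite[Theorem 9]{BK}.

\begin{theorem}\label{thm:hall}
Let $0\le a_v\le b_v$ be integers for $v\in V$. There is a matching with $a_v\le|M(v)|\le b_v$ for all $v$ if and only if $a(W)\le|N(W)|$ and $b(W)\ge|\nu(W)|$ for all $W\subseteq V$.
\end{theorem}

We use two tractable kinds of integer programs.

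\begin{theorem}\label{thm:ilp}
Whether a system $\mathbf a\le A\mathbf z\le\mathbf b$, $\mathbf l\le\mathbf z\le\mathbf u$ with integer data has an integer solution can be decided in polynomial time in each of the following cases.
\begin{enumerate}
\item[(a)] In every column of $A$, the absolute values sum to at most two {\rm(\cite{EJ}; see \cite[Chapter 36]{schrijver})}.
\item[(b)] Every row of $A$ has at most two nonzero entries, and $\mathbf l,\mathbf u$ are given in unary {\rm\cite{HMNT,BR}}.
\end{enumerate}
\end{theorem}

All our cuts consist of left vertices. For disjoint $A,R\subseteq V$, an \emph{$(A,R)$-cut} is a set $F\subseteq U$ that meets every path from $A$ to $R$. Paths are \emph{$U$-disjoint} if no two share a left vertex. By Menger's theorem, the smallest size of an $(A,R)$-cut equals the largest number of $U$-disjoint paths from $A$ to $R$. A nonempty set $X\subseteq V$ is \emph{$k$-inseparable} if it lies in one component of $G-F$ for every $F\subseteq U$ with $|F|<k$. Let $\reach(A,F)$ be the set of vertices reachable from $A$ in $G-F$.

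\begin{theorem}[\cite{marx,CLL}]\label{thm:imp}
For disjoint nonempty $A,R\subseteq V$ and every $k$, there is a family $\mathcal I_k(A,R)$ of at most $4^k$ $(A,R)$-cuts, each of size at most $k$, with the following property. For every $(A,R)$-cut $F$ of size at most $k$, some $F^*\in\mathcal I_k(A,R)$ satisfies $\reach(A,F)\subseteq\reach(A,F^*)$.
\end{theorem}

This is the usual bound on important vertex separators. To keep right vertices out of the separators, replace each of them by $k+1$ twins.

\begin{theorem}[\cite{RS5,RS13}]\label{thm:rs}
For each fixed graph $H$, one can test in polynomial time whether $H$ is a minor of a given graph. If $H$ is planar, then graphs without an $H$ minor have treewidth bounded by a computable function of $H$.
\end{theorem}

\section{Hardness Results}

All our reductions use the levels as Boolean variables and spend one color on each constraint. Let $T$ be a tree with root $r$. A \emph{system on $T$} is a list of constraints $z(W)\le\beta$ or $z(W)\ge\beta$ on a vector $z\in\{0,1\}^{V(T)}$, where $W\neq\emptyset$ and $\beta\in[0,|W|]$. Each constraint is declared either \emph{ordinary}, in which case $W$ must induce a subtree, or \emph{special}, in which case $\beta=1$. An equation stands for two constraints.

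\begin{lemma}\label{lem:encode}
Fix $\ell\ge1$. From a system on $T$ one can construct in polynomial time an instance of \fm\ with threshold $\ell$ and right side $V(T)$ that has a fair matching if and only if the system is satisfiable. Each special constraint contributes one \emph{special} left vertex, with neighborhood $W$. Every other left vertex is pendant or is a connector between the ends of an edge of $T$. A leaf $w\ne r$ of $T$ has at most as many connectors as there are ordinary constraints containing $w$.
\end{lemma}

\begin{proof}
Put $d=|V(T)|$. For a constraint with data $W,\beta$ and an integer $a\ge d$, we first build a gadget $H[W,\beta,a]$. It consists of $a|W|+\beta$ left vertices with all their neighbors in $W$, and has the following property.
\begin{quote}
For every $y\in\{0,1\}^W$ with $y(W)=\beta$, the gadget can be matched so that each $w\in W$ receives $a+y_w$ vertices.
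\end{quote}
For a special constraint, take $a$ pendant vertices at each $w\in W$ and one vertex adjacent to all of $W$.

For an ordinary constraint, let $\rho$ be the vertex of $W$ nearest to $r$. Let $W_w$ be the set of descendants of $w$ in $W$, including $w$, and put $n_w=|W_w|$. Attach $a-n_w+1$ pendant vertices to each $w\in W$, and $\beta$ extra ones to $\rho$. Join each $w\in W\setminus\{\rho\}$ to its parent by an $n_w$-bundle. Given $y$, match $y(W_w)$ connectors of this bundle to $w$ and the others to the parent. From the bundles below it, a vertex $w$ receives $n_w-1-y(W_w)+y_w$ vertices. It also receives its $a-n_w+1$ pendant vertices, and $y(W_w)$ further vertices (from the bundle above it, or the extra ones if $w=\rho$). The total is $a+y_w$.

Now create two control colors. Give every right vertex $d+1$ pendant neighbors of the first and $d+\ell$ of the second. For each constraint create one more color. In this color add $H[W,\beta,d]$ if the constraint is $z(W)\le\beta$, and $H[W,\beta,d+\ell]$ if it is $z(W)\ge\beta$. Give each right vertex outside $W$ exactly $d+1$ pendant neighbors of this color. The graph has the stated form, since $n_w=1$ for a leaf.

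\medskip\noindent\textbf{Proof of Sufficiency.}
Let $z$ satisfy the system. We keep all loads of $v$ in the interval $[d+z_v,d+z_v+\ell]$, which contains $d+1$ and $d+\ell$. So only the gadgets need attention. For $z(W)\le\beta$, choose $y\in\{0,1\}^W$ with $y\ge z$ on $W$ and $y(W)=\beta$. The load $d+y_v$ then lies in $[d+z_v,d+1]$. For $z(W)\ge\beta$, choose $y\le z$ with $y(W)=\beta$. The load $d+\ell+y_v$ then lies in $[d+\ell,d+\ell+z_v]$.

\medskip\noindent\textbf{Proof of Necessity.}
Let $x$ be the levels of a fair matching. The control colors give $d\le x_v\le d+1$, so $z_v=x_v-d$ is Boolean. Sum \eqref{eq:level} over $W$ in the color of a constraint. For the first type this gives $x(W)\le d|W|+\beta$, and for the second it gives $x(W)+\ell|W|\ge(d+\ell)|W|+\beta$. Hence $z$ satisfies the system.
\end{proof}

Every system below includes the constraint $z_r\le0$. A \emph{switch} is a leaf added next to $r$. A \emph{register with $k$ bits} is a path $r,v_1,\dots,v_{2k}$ with the constraints $z_{v_{2t-1}}+z_{v_{2t}}=1$ for $t\in[k]$. Its bits are $y_t=z_{v_{2t-1}}$. For all $t$ and all $s<t$ we have
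\begin{equation}\label{eq:reg}
z(\{r,v_1,\dots,v_{2t-1}\})=t-1+y_t,\qquad z(\{v_{2s},\dots,v_{2t-1}\})=t-s+y_t-y_s.
\end{equation}
So one ordinary constraint can bound a sum of any switches and at most one bit from each register. One ordinary constraint can also express $y_s\le y_t$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Membership in NP is clear. The class $\mathcal G$ contains one of the three families entirely. In each case we give a system without special constraints whose graph is a subgraph of a member of that family. Pendant vertices at the center or along a chain are obtained from spare connectors of a sufficiently large member.

\medskip\noindent\textbf{Windmills.}
We reduce from \textsc{3-Dimensional Matching} \cite{GJ}, with sets $A_1,A_2,A_3$ of size $k$ and every element in some triple. Take one switch for each triple. For each element, require the switches of its triples to sum to at least one if the element is in $A_1$, and to at most one otherwise. A solution selects at least $k$ triples because of $A_1$, and at most $k$ because of $A_2$. Hence it covers every element exactly once. Conversely, a perfect three-dimensional matching satisfies the system. Each switch is in three constraints, so the graph is a subgraph of a windmill.

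\medskip\noindent\textbf{Tripods.}
We reduce from \textsc{3-SAT}. Take three registers, where register $i$ has a bit $y^i_\alpha$ for each literal $\alpha$. Require $y^i_\alpha+y^j_{\neg\alpha}=1$ for all $\alpha$ and all $i\ne j$. Comparing two registers with the third shows that these equations hold exactly when all three registers store the same truth assignment. For each clause $\alpha\vee\alpha'\vee\alpha''$ require $y^1_\alpha+y^2_{\alpha'}+y^3_{\alpha''}\ge1$. The system is satisfiable exactly when the formula is, and the graph is a subgraph of a tripod.

\medskip\noindent\textbf{Brooms.}
We again reduce from \textsc{3-SAT}. Take one register, with a bit $y_t$ for each variable, and one switch $s$ for each occurrence of a literal. Require the switches of each clause to sum to at least one. If $s$ is a negative occurrence of variable $t$, require $z_s+y_t\le1$. If it is a positive occurrence, add a new switch $s'$ and require $z_s+z_{s'}\le1$ and $z_{s'}+y_t\ge1$. These constraints always allow $z_s=0$, and they allow $z_s=1$ exactly when the literal is true under $y$. So the system is satisfiable exactly when the formula is. Each switch is in two constraints, so the graph is a subgraph of a broom.
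\end{proof}

\begin{theorem}\label{thm:w1}
For every fixed $\ell\ge1$, \fm\ with an unrestricted number of colors is W[1]-hard with respect to $\ob(G)$.
\end{theorem}

\begin{proof}
We reduce from \textsc{Multicolored Clique} \cite{cygan} with $k$ parts, any two of which are joined by some edge. Take one register with a bit $y_a$ for each vertex $a$, followed by a bit $y_e$ for each edge $e$. Take a switch for each vertex and each edge, with variables $z_a$ and $z_e$. The ordinary constraints are
\[
z_e+y_e\le1,\qquad y_a\le y_e\ \text{ for }a\in e,\qquad z_a+y_a\ge1 .
\]
There are $\kappa=k+\binom k2$ special constraints. The $z_a$ in each part sum to at most one, and the $z_e$ between each two parts sum to at least one.

Given a clique, set $z=1$, $y=0$ on its vertices and edges, and $z=0$, $y=1$ on all others. This satisfies the system. Conversely, $z_e=1$ forces $z_a=1$ for both ends $a$ of $e$. So the edges with $z_e=1$ join all pairs of parts and use one vertex of each part. They form a clique.

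Let $G$ be the graph from Lemma~\ref{lem:encode}. We show that $G$ is $h$-free for $h=\kappa+3$. Call the right vertices of the register, including $r$, the \emph{spine}. Suppose an obstruction of order $h$ has a minor model in $G$. Its \emph{arms} are the components left after deleting its center. Among any three spine vertices, one separates the other two in $G$. As any two arms are connected through the center, the models of at most two arms meet the spine.

Deleting the spine from $G$ leaves a forest, whereas all three arms of $\Tr_h$ contain cycles. So the obstruction is $\Wm_h$ or $\Br_h$. The model of some arm with a hub then avoids both the spine and the special vertices. It therefore lies in the star formed by a switch, its pendant neighbors and its single connector. The branch set of the hub contains the switch. Two connectors of the arm are thus represented by leaves of the star, and both need a second neighbor in $G$. Only one leaf has a second neighbor, a contradiction.
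\end{proof}

\section{Polynomial-Time Results}

In this section we prove the following theorem.

\begin{theorem}\label{thm:alg}
For some computable nondecreasing function $f$, \gfm\ can be solved in time $n^{f(\ob(G))}$.
\end{theorem}

By Theorem~\ref{thm:rs}, we can find $h=\ob(G)$ by trying $h=1,2,\dots$ in turn. Throughout the section $G$ is $h$-free, \emph{bounded} means bounded by a computable function of $h$, and the degree of a polynomial may depend on $h$. Windmills are planar, so $G$ has treewidth at most some bounded $w$. We put
\[
K=3h^3(3h+1)^2,\qquad m=2h+4,\qquad D=m(h+3).
\]
We first describe the $K$-inseparable sets of $G$. We then show how vertices of high degree attach to such a set, and finally give the algorithm.

A \emph{$j$-flower} consists of a connected set $Z$, its \emph{center}, and pairwise disjoint \emph{petals} outside $Z$. A petal consists of a right vertex, its \emph{hub}, and $h+j$ neighbors of the hub. Of these neighbors, $j$ are designated as \emph{ports} and must have a neighbor in $Z$. A $3$-flower with $h$ petals gives a $\Wm_h$ minor, so $G$ has none. The next lemma helps to build centers.

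\begin{lemma}\label{lem:join}
Let $H$ be a connected graph and let $Z$ induce a subgraph with $k\geq 1$ components. Let $\mathcal P$ be a family of disjoint connected sets, each disjoint from $Z$ and adjacent to $Z$. Then some connected set $Z^*\supseteq Z$ meets at most $2(k-1)$ members of $\mathcal P$.
\end{lemma}

\begin{proof}
Suppose $k>1$. Enlarge the components of $H[Z]$ by adding each member of $\mathcal P$ to one adjacent component. A shortest path between two different enlarged components has its interior outside all of them. Add to $Z$ this path and the at most two members of $\mathcal P$ that contain its ends. The number of components drops, and we apply induction to the remaining members.
\end{proof}

\paragraph*{The structure of an inseparable set}
Fix a $K$-inseparable set $X$. Let $\Gamma$ be the graph on $X$ in which two vertices are adjacent if $G$ has a path between them with no internal vertex in $X$. We say that such a path \emph{realizes} the edge. The graph $\Gamma$ is connected, and the neighbors of any component of $G-X$ form a clique in $\Gamma$.

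\begin{lemma}\label{lem:leaves}
Every subtree of $\Gamma$ has fewer than $3h$ leaves.
\end{lemma}

\begin{proof}
Suppose $B_0$ is a set of $3h$ leaves of a subtree, and put $s=3h+1$. For each $b\in B_0$ there are $K$ $U$-disjoint paths from $b$ to $B_0\setminus\{b\}$ with no internal vertex in $B_0$. A family $\mathcal Q_b$ of at least $K/(3h)=h^2s^2$ of them ends at a common vertex $\tau(b)$. The graph with edges $b\tau(b)$ has at most one cycle in each component, so it is $3$-colorable. Hence there is $B\subseteq B_0$ with $|B|=h$ and $\tau(B)\cap B=\emptyset$. Deleting the leaves $B$ from the subtree and realizing the remaining edges shows that $B_0\setminus B$ lies in one component $H$ of $G-B$.

For each $b\in B$, independently, choose an $s$-element subset of $\mathcal Q_b$ uniformly at random. Call the second vertex of a chosen path its \emph{entry}. A given left vertex lies on at most one path of $\mathcal Q_b$, so it lies on a chosen path of $b$ with probability at most $1/(h^2s)$. There are $hs$ chosen paths, and $hs(h-1)/(h^2s)<1$. We can therefore fix a choice in which no entry lies on any other chosen path.

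Delete the first two vertices of every chosen path, and let $Z$ be the union of the remainders. Then $Z$ lies in $H$ and induces at most $h$ components. It contains no entry and is adjacent to every entry. By Lemma~\ref{lem:join}, it extends in $H$ to a connected set containing at most $2h-2$ entries. Each $b\in B$ keeps at least $h+3$ entries outside this set. This gives a $3$-flower with $h$ petals, a contradiction.
\end{proof}

The \emph{link} of an edge $aa'$ of $\Gamma$ is the subgraph of $G$ induced by $a$, $a'$ and the components of $G-X$ adjacent to both. It is \emph{thin} if fewer than $h$ left vertices separate $a$ from $a'$ within the link. A \emph{rope} is an induced path of $\Gamma$ with at least $2h+2$ vertices, all of degree two in $\Gamma$, and with no thin link. An edge of a rope lies in no triangle of $\Gamma$. So the components of $G-X$ in its link have no further neighbors in $X$, and they belong to no other link.

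\begin{lemma}\label{lem:chain}
If $a_0,\dots,a_h$ are consecutive vertices of a rope, then the $h$ links between them contain a minor model of an $h$-chain whose first branch set is $\{a_0\}$.
\end{lemma}

\begin{proof}
For $i\in[h]$, delete $a_{i-1}$ and its neighbors from the link of $a_{i-1}a_i$, and let $A_i$ be the component that contains $a_i$. The neighbors of $A_i$ in this link are all adjacent to $a_{i-1}$, and they separate $a_{i-1}$ from $a_i$ there. So there are at least $h$ of them. They serve as connectors between the disjoint branch sets $\{a_0\},A_1,\dots,A_h$.
\end{proof}

\begin{lemma}\label{lem:ropes}
There is a bounded number $N_0$ such that one can find, in polynomial time, a set $X_0\subseteq X$ of size at most $N_0$ for which $\Gamma-X_0$ has at most $N_0$ components, each of them a rope.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:leaves}, $\Gamma$ has maximum degree less than $3h$ and fewer than $3h$ vertices of degree one. It also has fewer than $(3h)^3$ vertices of degree at least three. Otherwise we could greedily choose $3h$ of them with disjoint closed neighborhoods, and extend their stars to a spanning tree with more than $3h$ leaves.

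Start with $X_0$ consisting of one arbitrary vertex and all vertices whose degree is not two. The components of $\Gamma-X_0$ are paths, and there are at most $3h|X_0|$ of them. Each has at most one thin link. Indeed, a path of $G$ between vertices of $X$ follows a walk in $\Gamma$, and each step lies in the corresponding link. So two thin links would give fewer than $2h\le K$ left vertices that separate the part of $X$ between them from the rest of $X$.

Add to $X_0$ one end of each of these thin links, and then all remaining components with fewer than $2h+2$ vertices. The size of $X_0$ and the number of components stay bounded.
\end{proof}

The absence of a tripod now forces the ropes into a line or a cycle. For an ordering $v_1,\dots,v_k$ of $X$, say that a set $T\subseteq X$ \emph{changes at} $i\in[k]$ if it contains exactly one of $v_i$ and $v_{i+1}$. Here $v_{k+1}$ is a dummy vertex outside $X$.

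\begin{lemma}\label{lem:order}
One can find in polynomial time an ordering $v_1,\dots,v_k$ of $X$ and a set $J\subseteq[k]$ of size at most $2N_0$ such that every connected set of $\Gamma$ changes at no more than two indices outside $J$.
\end{lemma}

\begin{proof}
Take $X_0$ from Lemma~\ref{lem:ropes}. Suppose three edges of $\Gamma$ leave a component $Z$ of $\Gamma[X_0]$. They lead to three distinct ends of ropes. The segments of $h+1$ vertices starting at these ends are disjoint, so Lemma~\ref{lem:chain} gives three disjoint models of $h$-chains. Realize the three edges and the edges of $Z$ by paths of $G$. Each such path has an end in $X_0$, so its interior avoids the links of the ropes. The union of the paths is connected and meets each of the three models exactly in its first branch set. Contracting it yields $\Tr_h$, a contradiction.

Hence contracting every component of $\Gamma[X_0]$ turns $\Gamma$ into a path or a cycle. A connected set $T$ has a connected image, so at most two edges of ropes have exactly one end in $T$. List the ropes one after another, each in its own order, and then list $X_0$. Let $J$ be the set of indices $i$ for which $v_iv_{i+1}$ is not an edge of one of these ropes.
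\end{proof}

The absence of a broom restricts what can be attached to $X$ when $X$ is large. Put $N_1=N_0+N_0(2m+1)(h+2)$.

\begin{lemma}\label{lem:broom}
If $|X|>N_1$, then $G$ has no $2$-flower with $m$ petals whose center meets $X$ and whose hubs lie outside $X$.
\end{lemma}

\begin{proof}
Suppose there is such a flower, with center $Z$. By Lemma~\ref{lem:ropes}, some rope has at least $(2m+1)(h+2)$ vertices. Each petal lies in a component of $G-X$, and this component is adjacent to at most two vertices of the rope. Mark these vertices. At most $2m$ are marked, so there are consecutive unmarked vertices $a_0,\dots,a_{h+1}$. Let $\Omega$ consist of $a_1,\dots,a_h$ and all components of $G-X$ adjacent to one of them. Then $\Omega$ meets no petal, and its only neighbors are $a_0$ and $a_{h+1}$.

Every petal lies in the same component of $G-\Omega$ as $a_0$ or $a_{h+1}$. By symmetry, assume that the component $H$ containing $a_0$ contains at least $m/2=h+2$ petals. Put $Z'=(Z\cap V(H))\cup\{a_0\}$. If $Z$ meets $\Omega$, then each component of $G[Z\setminus\Omega]$ contains $a_0$ or $a_{h+1}$. If it does not, then $Z\setminus\Omega$ is connected. In both cases $Z'$ induces at most two components. No port is adjacent to $\Omega$, so every port in $H$ has a neighbor in $Z'$.

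By Lemma~\ref{lem:join}, $Z'$ extends in $H$ to a connected set that avoids at least $h$ of the petals in $H$. Lemma~\ref{lem:chain} provides an $h$-chain that starts at $a_0$ and otherwise lies in $\Omega$. Together they form a $\Br_h$ minor, a contradiction.
\end{proof}

\paragraph*{Vertices of high degree outside the set}
Let $R$ be an $mK$-inseparable set. Let $X_R$ consist of $R$ and all right vertices $v\notin R$ for which there is no $(\{v\},R)$-cut of size less than $K$. Then $X_R$ is $K$-inseparable. Put
\[
j_R=\begin{cases}3&\text{if }|X_R|\le N_1,\\ 2&\text{if }|X_R|>N_1.\end{cases}
\]

\begin{lemma}\label{lem:cover}
There is a set $Y_R\subseteq U$ of bounded size such that every $b\in V\setminus X_R$ of degree at least $D$ in $G$ can be separated from $R$ in $G-Y_R$ by at most $j_R-1$ left vertices.
\end{lemma}

\begin{proof}
Write $j=j_R$ and $t=2Km$, and let $A$ be the set of vertices $b$ in the statement. For each $b\in A$ fix a $(\{b\},R)$-cut $F_b$ of size less than $K$, and put $S_b=\reach(\{b\},F_b)\cup F_b$. This set contains $b$ and all its neighbors.

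Call $B\subseteq A$ \emph{routable} if there are $j|B|$ $U$-disjoint paths to $R$, with $j$ of them starting at each $b\in B$. These $j$ paths form the \emph{fan} of $b$. By the max-flow min-cut theorem, $B$ is routable if and only if every $(B',R)$-cut has size at least $j|B'|$, for all $B'\subseteq B$.

\medskip\noindent\textbf{Every routable set has fewer than $t$ vertices.}
Suppose a routable set has $t$ vertices. A path to $R$ that meets $S_b$ also meets $F_b$, so fewer than $K$ fans meet $S_b$. Say that distinct $b,b'$ conflict if the fan of $b'$ meets $S_b$, or the other way round. Every subgraph of the conflict graph has average degree at most $2K-2$, so the graph is $(2K-1)$-colorable. Thus there is a set $B$ of $m$ vertices without conflicts.

Shortcut each path in the fan of each $b\in B$ so that its second vertex is its only neighbor of $b$. These second vertices are the ports. Let $Z$ consist of
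\begin{itemize}
\item these paths without their first two vertices, and
\item the component of $G-\bigcup_{b\in B}F_b$ that contains $R$, which exists because $R$ is $mK$-inseparable.
\end{itemize}
Then $Z$ is connected, is adjacent to all ports, and avoids $B\cup N(B)$. Since all degrees in $B$ are at least $m(h+3)$, we can greedily choose $h$ further neighbors for each $b\in B$, all distinct from one another and from the ports. We obtain a $j$-flower with $m$ petals, whose center contains $R$ and whose hubs lie outside $X_R$. For $j=3$ this gives a $\Wm_h$ minor, and for $j=2$ it contradicts Lemma~\ref{lem:broom}.

\medskip\noindent\textbf{Construction of $Y_R$.}
Now let $B$ be a maximal routable set. Let $Y_R$ be the union of the cuts $F_b$ for $b\in B$ and of all members of $\mathcal I_{3t}(B',R)$ for nonempty $B'\subseteq B$. Then $|Y_R|\le tK+2^t\cdot4^{3t}\cdot3t$, and the conclusion holds for $b\in B$.

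Let $b\in A\setminus B$. Since $B$ is routable and $B\cup\{b\}$ is not, there are $B'\subseteq B$ and a $(B'\cup\{b\},R)$-cut $F$ with $|F|<j(|B'|+1)\le 3t$. If $B'=\emptyset$, we are done. Otherwise let $F'\subseteq F$ be an inclusion-minimal $(B',R)$-cut. Routability gives $|F'|\ge j|B'|$, so $|F\setminus F'|\le j-1$. By Theorem~\ref{thm:imp}, some $(B',R)$-cut $F^*\subseteq Y_R$ satisfies $\reach(B',F')\subseteq\reach(B',F^*)$.

Consider a path from $b$ to $R$ that avoids $F\setminus F'$. It contains some $u\in F'$. By minimality of $F'$, the vertex $u$ has a neighbor in $\reach(B',F')$, and hence in $\reach(B',F^*)$. So the part of the path from $u$ to $R$ meets $F^*$. Thus $Y_R\cup(F\setminus F')$ separates $b$ from $R$.
\end{proof}

\paragraph*{The algorithm}
We can now put the lemmas together.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Suppose first that $|C|<D$. We use dynamic programming on a tree decomposition of width at most $w$, as in \cite{JS}. Introduce each edge once. A state records which left vertices of the bag are already matched, and the $|C|$ current loads of each right vertex of the bag. At a join node the loads are added, and the two sets of matched vertices must be disjoint. The condition on a vertex is checked when it is forgotten. There are $n^{O(wD)}$ states per bag, so this takes polynomial time.

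From now on let $|C|\ge D$, so that vertices of degree less than $D$ have level zero. The algorithm is recursive. Every recursive instance is an induced subgraph of $G$, hence $h$-free, and keeps the whole color set $C$.

\medskip\noindent\textbf{Step 1. Choosing roots.}
Since the treewidth is at most $w$, there is a set $Q$ of at most $w+1$ vertices such that every component of $G-Q$ has at most $|V|/2$ right vertices \cite[Chapter 7]{cygan}. Call the vertices of $Q\cap V$ \emph{roots}. Two roots are equivalent if they form an $mK$-inseparable set. This is an equivalence relation, and each of its classes $R$ is $mK$-inseparable. Let $Y\subseteq U$ be the union of
\begin{itemize}
\item the set $Q\cap U$,
\item a cut of size less than $mK$ between each two inequivalent roots, and
\item a set $Y_R$ as in Lemma~\ref{lem:cover} for each class $R$.
\end{itemize}
The size of $Y$ is bounded. We find $Q$ and the sets $Y_R$ by exhaustive search, and we test all separation properties with maximum flows. For each class $R$, let $V_R$ be the set of right vertices in components of $G-Y$ that meet $R$. The sets $V_R$ are disjoint.

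\medskip\noindent\textbf{Step 2. Cutting off pieces.}
For $S\subseteq V$ write $\partial S=\delta(S)\setminus Y$. Fix a class $R$. Separate each $b\in V_R\setminus X_R$ of degree at least $D$ from $R$ in $G-Y$ by at most $j_R-1$ left vertices, and take the set $S$ of right vertices in the resulting component of $b$. Then $S\subseteq V_R$ and $|\partial S|\le j_R-1$. The component avoids $Q$, so $|S|\le|V|/2$.

These sets may overlap. Checking one left vertex at a time shows that
\[
|\partial(S\setminus S')|+|\partial(S'\setminus S)|\le|\partial S|+|\partial S'|.
\]
So when two sets overlap, we can remove their intersection from one of them without increasing the size of its boundary. This preserves their union and decreases their total size. Repeat until the sets are disjoint, and call the nonempty ones the \emph{pieces of $R$}. In addition, the right vertices of each component of $G-Y$ without a root form a \emph{free piece}, for which $\partial S=\emptyset$.

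All pieces are disjoint and have size at most $|V|/2$. Let $V_R^0$ be the set of vertices of $V_R$ in no piece, and put $X_R^0=X_R\cap V_R^0$. Every vertex of $V_R^0\setminus X_R^0$ has degree less than $D$, and therefore has level zero.

\medskip\noindent\textbf{Step 3. Solving the pieces.}
For each piece $S$ and each $F\subseteq\delta(S)$, recursively solve the instance $I(S,F)$ induced by $S\cup\nu(S)\cup F$. This takes at most $2^{|Y|+2}$ calls per piece. No other recursive calls are made.

\medskip\noindent\textbf{Step 4. Forming the cores.}
Try each of the at most $n^{|Y|}$ maps $\varphi$ that assign a neighbor to every vertex of $Y$. Call a set $F\subseteq\partial S$ \emph{admissible} for the piece $S$ if
\[
I\bigl(S,\;F\cup\{u\in\delta(S)\cap Y:\varphi(u)\in S\}\bigr)
\]
is a yes-instance. Discard $\varphi$ if some piece, free or not, has no admissible set.

For each class $R$ we form a bipartite graph $G_R$, its \emph{core}. Start with the components of $G-Y$ that meet $R$. For each piece $S$ of $R$, delete $S$ and $\nu(S)$, and add one right vertex $v_S$ with neighborhood $\partial S$. Finally, add each $u\in Y$ with $\varphi(u)\in V_R^0$ as a pendant neighbor of $\varphi(u)$. A matching $M$ of $G_R$ is \emph{valid} if it is fair at every vertex of $V_R^0$ and $M(v_S)$ is admissible for every piece $S$ of $R$.

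The instance has a fair matching if and only if, for some remaining $\varphi$, all cores have valid matchings. Indeed, a fair matching defines $\varphi$ and restricts to the pieces and the cores. Conversely, take valid matchings, and replace the edges at each $v_S$ by a fair matching that witnesses admissibility. Add such a witness for each free piece. Every left vertex is then matched exactly once, and every right vertex is fair. It remains to test one core for a valid matching.

\medskip\noindent\textbf{Case 1. $|X_R|\le N_1$.}
Try all of the at most $(n+1)^{N_1}$ choices of levels on $X_R^0$. All levels on $V_R^0$ are now known. Take a $0/1$ variable for each edge of $G_R$. Write one row for each left vertex, saying that it is matched once. Write one row of the form \eqref{eq:level} for each $v\in V_R^0$ and $c\in C$.

A vertex $v_S$ has at most two edges. Every nonempty relation on at most two Boolean variables $e,e'$ is described by bounds on the variables and at most one row with coefficients $\pm1$. For it is either a product of intervals, or is given by $e-e'=0$ or by $e+e'=1$, or omits one corner of the square, which one inequality cuts off. Use this to express admissibility at each $v_S$.

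Each variable occurs in the row of its left end and in at most one row of its right end, with coefficients $\pm1$. So Theorem~\ref{thm:ilp}(a) applies.

\medskip\noindent\textbf{Case 2. $|X_R|>N_1$.}
Now every $v_S$ has degree at most one. Admissibility therefore amounts to fixed lower and upper bounds on each load of $v_S$, and given the levels, the colors are again independent. The only unknown levels are $x_v$ for $v\in X_R^0$. For a right vertex $v$ of $G_R$ and a color $c$, let $[a^c_v,b^c_v]$ be the permitted interval of loads. It is $[x_v,x_v+L(v)]$ for $v\in X_R^0$, and is fixed for all other $v$. By Theorem~\ref{thm:hall}, a valid matching exists if and only if some nonnegative integer vector $x$ satisfies
\begin{equation}\label{eq:hall}
a^c(W)\le|N(W)_c|\quad\text{and}\quad b^c(W)\ge|\nu(W)_c|
\end{equation}
for all colors $c$ and all sets $W$ of right vertices. Here $N$ and $\nu$ are taken in $G_R$.

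All terms in \eqref{eq:hall} are additive over the components of $G_R[W\cup N(W)]$. So it suffices to impose \eqref{eq:hall} when this graph is connected. In that case $T=W\cap X_R^0$ is empty or connected in the graph $\Gamma$ defined from $G$ and $X_R$. To see this, take a path in $G_R[W\cup N(W)]$ between two vertices of $T$. It uses no vertex $v_S$, so it is a path of $G$, and all its vertices in $X_R$ belong to $T$.

Apply Lemma~\ref{lem:order} to $X_R$ to obtain $v_1,\dots,v_k$ and $J$. A set is determined by the indices at which it changes. So there are at most $2^{|J|}(k+1)^2$ sets $T\subseteq X_R^0$ that are empty or connected in $\Gamma$, and we can list them. For each such $T$, the inequalities \eqref{eq:hall} for all $c$ and all $W$ with $W\cap X_R^0=T$ combine into $\alpha_T\le x(T)\le\beta_T$, where
\[
\alpha_T=\max_{c,W}\bigl(|\nu(W)_c|-b^c(W\setminus T)\bigr)-L(T),\qquad
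\beta_T=\min_{c,W}\bigl(|N(W)_c|-a^c(W\setminus T)\bigr).
\]
These numbers do not depend on $x$. The functions $|N(W)_c|$ and $-|\nu(W)_c|$ are submodular, so both numbers can be computed in polynomial time by submodular function minimization \cite[Chapter 45]{schrijver}. The resulting system is equivalent to \eqref{eq:hall}, because it includes all connected cases.

Put $x_v=0$ for $v\in X_R\setminus X_R^0$, and pass to the prefix sums $p_i=x_{v_1}+\dots+x_{v_i}$, with $p_0=0$. We may require $p_i\in[0,n]$. The conditions $x_{v_i}\ge0$ and $x_{v_i}=0$ involve only $p_{i-1}$ and $p_i$. Moreover,
\[
x(T)=\sum_{i=1}^k p_i\bigl(\mathbf 1_T(v_i)-\mathbf 1_T(v_{i+1})\bigr)
\]
involves only the indices at which $T$ changes. Try all of the at most $(n+1)^{2N_0}$ values of $(p_i)_{i\in J}$. By Lemma~\ref{lem:order}, every inequality then has at most two variables left. So Theorem~\ref{thm:ilp}(b) applies.

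\medskip\noindent\textbf{Running time.}
Apart from its recursive calls, each call takes polynomial time. Let $\gamma$ be a bounded upper bound on $2^{|Y|+2}$ over all calls. Since the pieces are disjoint, the instances at depth $i$ of the recursion have at most $\gamma^i|V|$ right vertices in total, and each has at least one. Since a piece contains at most half of the right vertices, the depth is at most $\log_2|V|$. Hence there are $O(|V|^{1+\log_2\gamma})$ calls.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:param}]
Each obstruction is a subgraph of the next member of its family. So a minor-closed class that omits a member of each family has bounded $\ob$, and Theorem~\ref{thm:alg} applies. If $p$ is unbounded on all three families, then for each $k$ there is an $h$ such that $p>k$ on all three obstructions of order $h$. Thus $\ob(G)$ is bounded by a function of $p(G)$, which is computable if $p$ is. If instead $p\le k$ on one family, apply Theorem~\ref{thm:main}(b) to the class of graphs with $p\le k$.
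\end{proof}

\section{Concluding Remark}

We have shown that, with an unrestricted number of colors, windmills, tripods and brooms account for all NP-hardness of \gfm\ on minor-closed classes, assuming P $\neq$ NP. The following questions are not settled by our results.
\begin{itemize}
\item Corollary~\ref{cor:param} separates XP from para-NP-hardness. On the XP side, feedback edge number gives an FPT algorithm \cite{JS}, while $\ob$ gives W[1]-hardness. Which minor-monotone parameters give FPT algorithms, alone or together with $|C|$?
\item Our algorithm allows arbitrary thresholds, but Lemma~\ref{lem:encode} needs $\ell\ge1$. On which minor-closed classes is \fm\ polynomial for $\ell=0$?
\item The algorithm relies on the fact that vertices of small degree have level zero when there are many colors. Under the margin of victory measure such vertices can still couple different colors. Is there a dichotomy for that measure as well?
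\end{itemize}

\end{document}
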